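# The Exponential Cost of Two-Layer Max Pooling at Limited Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two layers of ReLU neurons cannot compute the maximum of three real numbers. In a computer, however, a max pooling layer reads $b$-bit numbers, and on this finite domain two layers suffice. We determine the cost of such a replacement when the maximum of $n$ unsigned $b$-bit integers is to be computed exactly. As $n$ and $b$ grow, the least size of a depth-2 network whose first-layer weights are integers of magnitude at most $2^b$ is $2^{(1+o(1))nb}$. Thus, up to the $o(1)$ term, no function of $nb$ bits is harder for these networks than the maximum. For real weights, the same estimate holds for the least product of size and path norm. With no assumption on the weights, we prove the weaker size lower bounds $2^{b/2-2}$ for $n,b\ge 3$, and $2^{(1-o(1))b}$ when $b$ and $n/b$ grow. In contrast, depth 3 and size $n^2+1$ suffice.

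**Keywords:** Max pooling · ReLU · Limited precision · Lower bound · Depth separation

## 1 Introduction

Methods for analyzing convolutional neural networks often require that every max pooling layer first be rewritten in terms of ReLU (rectified linear unit) neurons. One example is the estimation of weight-rounding errors by linear programming [15]. This calls for small and shallow neural networks (NNs) computing the maximum $\mathrm{MAX}_n$ of $n$ nonnegative numbers.

Šíma and Cabessa [14] showed that for inputs of limited precision, $\mathrm{MAX}_n$ is computed by a NN of depth 4 and quadratic size. They also proved that depth 2 is impossible for $n\ge3$, and concluded that two convolutional layers cannot replace max pooling. These two results concern different domains. The construction assumes a fixed data type, whereas the impossibility proof needs a continuum of inputs. For any fixed data type, depth 2 is in fact possible. The question for actual data is therefore how expensive two layers are.

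We answer this question for exact computation on unsigned $b$-bit integers. In Section 3, we construct a NN of depth 3 and size $n^2+1$ (Theorem 1), and a NN of depth 2 whose size is close to that of the complete table of $\mathrm{MAX}_n$ (Theorem 2).

Our main result (Theorem 3 in Section 4) matches the latter construction. For $n,b\ge3$, every depth-2 NN of size $s$ that computes $\mathrm{MAX}_n$ satisfies

$$s\,(\Lambda+1)\ge 2^{(b-2)(n-2)-2},$$

where the path norm $\Lambda$ sums the absolute products of weights along all paths through the hidden layer. If the first-layer weights are integers of magnitude at most $H$, then

$$s\ge \frac{2^{(b-1)(n-2)}}{nH},$$

whatever the output weights and biases are. For example, a $3\times3$ window of 8-bit numbers needs more than $10^{11}$ neurons in depth 2 when $H=2^8$, but only 82 neurons in depth 3. We also prove lower bounds exponential in $b$, though not in $n$, for completely arbitrary real weights (Theorem 4).

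Most earlier work on $\mathrm{MAX}_n$ deals with real inputs. Arora et al. [1] used logarithmic depth, which is necessary for integer weights [5]. Brunck et al. [3] recently proved that depth 3 suffices for rational weights, and Zimmermann [17] gave such a NN of size $2^{O(n\log n)}$. Depth 2 was excluded for all real inputs [9], for nonnegative ones [14], and on the unit cube [12]. These proofs examine where the function fails to be affine, and they give no bound on a finite domain.

The closest quantitative result is due to Safran, Reichman, and Valiant [13]. For depth-2 NNs with exponentially bounded weights, they proved size lower bounds of any polynomial degree for approximating $\mathrm{MAX}_n$ on the continuous cube to a suitable inverse-polynomial accuracy. Approximations of max pooling were also studied in [10]. Exponential separations between depths 2 and 3 are known for other functions, both on continuous domains [4] and, for bounded weights, on Boolean inputs [8].

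Our main proof combines two standard tools for depth-2 circuits, namely matrix rank [6] and the factorization norm [7]. A bound on the norm alone cannot reach the exponent $nb$, since Theorem 2 achieves path norm $2^{O(b+n\log b)}$. Rank alone does not apply to real weights, since a single neuron can then produce a matrix of full rank. We therefore split each neuron into a part of small rank and a part of small norm.

## 2 A Formal Model of NNs at Limited Precision

We adopt the model of [14]. A NN is a directed acyclic graph with $n$ inputs and one output, whose connections may skip layers. Each non-input neuron applies the rectifier $R(t)=\max(0,t)$ to its *excitation*, which is a weighted sum of the states of its predecessors plus a bias. All arithmetic is exact. The *size* counts the non-input neurons, the *depth* counts the non-input layers, and the *weight* is the largest magnitude of a connection weight. Biases are never restricted.

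A NN of depth at most 2 and size $s=m+1$ thus computes $R(F(x))$, where

$$F(x)=\ell(x)+\sum_{j=1}^{m}c_j\,R(w_j\cdot x+\theta_j). \tag{1}$$

Here $\ell$ is affine, $w_j\in\mathbb R^n$ are the *first-layer weights*, and $c_j,\theta_j\in\mathbb R$. We define its *path norm* (cf. [11]) as

$$\Lambda=\sum_{j=1}^m|c_j|\,\|w_j\|_1 . \tag{2}$$

Let $q=2^b$, $k=2^{b-1}$, and $Q_b=\{0,1,\dots,q-1\}$. A NN *computes $\mathrm{MAX}_n$ on* $D\subseteq\mathbb R_{\ge0}$ if it outputs $\max(x_1,\dots,x_n)$ for every $x\in D^n$. For a depth-2 NN and $D=Q_b$, this implies

$$F(x)=\max(x_1,\dots,x_n)\quad\text{for all } x\in Q_b^n\setminus\{0\}. \tag{3}$$

We write $\mathbf 1=(1,\dots,1)$, and $|\varepsilon|$ for the number of ones in a binary vector $\varepsilon$.

## 3 Upper Bounds

We first show that three layers are cheap. The construction modifies the mutual inhibition of inputs used in [13, 14]. It breaks ties already in the first layer, which saves one layer compared to [14].

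**Theorem 1.** *Let $p\ge1$, and let $D\subseteq\mathbb R_{\ge0}$ be such that $x\le(1-2^{-p})y$ whenever $x,y\in D$ and $x<y$. For $n\ge2$, the function $\mathrm{MAX}_n$ can be computed on $D$ by a NN of depth 3, size $n^2+1$, and weight $2^{p/2}$.*

*Proof.* Put $\gamma_{ij}=1-2^{-p}$ for $i<j$ and $\gamma_{ij}=1$ for $i>j$. Define

$$y_j=R\Big(x_j-2^{p/2}\sum_{i\ne j}R\big(2^{p/2}(x_i-\gamma_{ij}x_j)\big)\Big)\quad\text{for } j\in\{1,\dots,n\}. \tag{4}$$

Let $j_0$ be the first index at which the maximum is attained. For $j=j_0$, all inner rectifiers in (4) vanish by the assumption on $D$, so $y_{j_0}=x_{j_0}$.

For $j\ne j_0$, we have $x_{j_0}-\gamma_{j_0j}x_j\ge2^{-p}x_j$. This follows from $x_{j_0}\ge x_j$ if $j>j_0$, and from $x_j\le(1-2^{-p})x_{j_0}$ if $j<j_0$. Hence $y_j=0$. The output neuron adds $y_1,\dots,y_n$, and the size is $n(n-1)+n+1$. □

Theorem 1 applies to $Q_b$ with $p=b$. By moving both factors $2^{b/2}$ inside the inner rectifiers, we can also make all weights integers of magnitude at most $2^b$. It further applies to the nonnegative finite numbers of the IEEE 754 half, single, and double types, with $p=11$, $24$, and $53$, respectively.

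For two layers, we decompose the maximum into ridge functions by the Fourier transform. This is a discrete version of a classical approach to NN approximation [2].

**Theorem 2.** *For $n,b\ge2$, the function $\mathrm{MAX}_n$ can be computed on $Q_b$ by a depth-2 NN whose first-layer weights belong to $Q_b$, with*

$$s\le n\,2^{b(n+2)}\quad\text{and}\quad\Lambda\le40\,n^2\,2^{2b}\,(b+1)^n. \tag{5}$$

*It can also be computed on $Q_b$ by a depth-2 NN of weight at most 1 and size $O(n^2\,2^{b(n+2)})$.*

*Proof.* Let $f=\mathrm{MAX}_n$ and $e(t)=\exp(2\pi\sqrt{-1}\,t/q)$. Expand $f(x)=\sum_{w\in Q_b^n}\hat f(w)\,e(w\cdot x)$ for $x\in Q_b^n$. Taking real parts gives

$$f(x)=\hat f(0)+\sum_{w\ne0}g_w(w\cdot x),\qquad g_w(t)=\mathrm{Re}\big(\hat f(w)e(t)\big).$$

The argument $w\cdot x$ is an integer between $0$ and $T=n(q-1)^2$. For every such integer $t$,

$$g_w(t)=g_w(0)+\big(g_w(1)-g_w(0)\big)t+\sum_{r=1}^{T-1}c_{wr}\,R(t-r), \tag{6}$$

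where $c_{wr}=g_w(r+1)-2g_w(r)+g_w(r-1)$. This yields a NN of the form (1) and of size at most $nq^{n+2}$. Moreover,

$$|c_{wr}|\le4\sin^2(\pi/q)\,|\hat f(w)|\le40\,|\hat f(w)|/q^2$$

and $\|w\|_1\le nq$. Hence $\Lambda\le40n^2qS$, where $S=\sum_{w\neq0}|\hat f(w)|$.

To estimate $S$, let $\chi_t$ be the indicator of $\{0,\dots,t\}$ and write

$$f(x)=\sum_{t=0}^{q-2}\Big(1-\prod_{i=1}^n\chi_t(x_i)\Big).$$

The Fourier coefficient of $\chi_t$ at $0$ is at most 1. Its coefficient at $a\in\{1,\dots,q-1\}$ has magnitude at most

$$\frac1{q\sin(\pi a/q)}\le\frac1{2\min(a,q-a)}.$$

These magnitudes sum to at most $1+\sum_{a=1}^{q/2}1/a\le b+1$. Therefore $S\le q(b+1)^n$, which proves (5).

For the last claim, divide the weights and bias of each hidden neuron $j$ by $\|w_j\|_1$. Its output weight becomes $c_j\|w_j\|_1$, which we share equally among $\lceil|c_j|\,\|w_j\|_1\rceil$ copies of the neuron. This adds at most $\Lambda$ neurons. By (6), the coefficient of $x_i$ in $\ell$ has magnitude at most $2\pi S$, so it can be shared among $\lceil2\pi S\rceil$ hidden neurons $R(x_i)=x_i$. The size bound follows from $b+1\le q$. □

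The size bound in (5) uses no property of the maximum. It holds for every nonnegative function on $Q_b^n$.

## 4 Lower Bounds

We now show that two layers can gain very little from the simple structure of $\mathrm{MAX}_n$.

**Theorem 3.** *Let $n,b\ge3$, and let a depth-2 NN of size $s$ and path norm $\Lambda$ compute $\mathrm{MAX}_n$ on $Q_b$.*

*(i) We have*

$$s\,(\Lambda+1)\ge2^{(b-2)(n-2)-2}. \tag{7}$$

*In particular, if the weight is at most $W$, where $W\ge1$, then*

$$sW\ge\frac{2^{(b-2)(n-2)/2}}{2\sqrt n}. \tag{8}$$

*(ii) If the first-layer weights are integers of magnitude at most $H$, where $H\ge1$, then*

$$s\ge\frac{2^{(b-1)(n-2)}}{nH}, \tag{9}$$

*with no restriction on the remaining weights.*

*Proof.* The idea is to assign matrices to functions linearly, so that the maximum gives a large identity matrix while each neuron gives a matrix close to one of low rank.

Let $U=\{0,\dots,k-1\}^{n-1}\times\{0\}$ and $M=|U|=k^{n-1}$. For $u,v\in U$, put $z_{uv}=(k-1)\mathbf 1+u-v$. For every $\varepsilon\in\{0,1\}^n$, the point $z_{uv}+\varepsilon$ belongs to $Q_b^n$. It is nonzero because its last coordinate is at least $k-1$. With any function $f$ we associate the $M\times M$ matrix

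$$A(f)_{uv}=\sum_{\varepsilon\in\{0,1\}^n}(-1)^{|\varepsilon|+1}f(z_{uv}+\varepsilon). \tag{10}$$

The map $A$ is linear and vanishes on affine functions.

We claim that $A(\mathrm{MAX}_n)$ is the identity matrix $I$. If $u=v$, then the maximum of $z_{uv}+\varepsilon$ is $k-1$ for $\varepsilon=0$ and $k$ otherwise, so (10) equals 1. If $u\ne v$, then the coordinates of $z_{uv}$ are not all equal, since $u_n=v_n$. Some coordinate $i$ is thus smaller than the largest one by at least 1. The maximum of $z_{uv}+\varepsilon$ does not depend on $\varepsilon_i$, and the terms in (10) cancel in pairs. By (1) and (3), we obtain

$$I=\sum_{j=1}^mA_j,\quad\text{where } A_j=A\big(c_jR(w_j\cdot x+\theta_j)\big). \tag{11}$$

We may delete the neurons with $c_j=0$, and then still $m\ge1$. Denote

$$a_j(u,\varepsilon)=\theta_j+w_j\cdot\big((k-1)\mathbf 1+u+\varepsilon\big),$$

so that

$$(A_j)_{uv}=c_j\sum_{\varepsilon}(-1)^{|\varepsilon|+1}R\big(a_j(u,\varepsilon)-w_j\cdot v\big). \tag{12}$$

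Column $v$ of $A_j$ depends only on the number $w_j\cdot v$. Under the assumption of (ii), this number takes at most $(n-1)(k-1)H+1\le nkH$ values. Hence $\operatorname{rank}A_j\le nkH$, and (11) gives $M\le m\,nkH$. This proves (9).

For real weights, we interpolate the rectifier on a grid of step $h>0$ and factorize the error. For $g\in\mathbb Z$, let

$$J_g=[gh,(g+1)h)\quad\text{and}\quad\lambda_g(t)=R\big(1-|t/h-g|\big).$$

For $a\in J_g$, define $\varphi(a)\in L^2(\mathbb R)$ by

$$\varphi(a)=\mathbb 1_{[gh,a)}-\frac{a-gh}{h}\,\mathbb 1_{J_g}.$$

We claim that for all $a,t\in\mathbb R$,

$$R(a-t)=\sum_{g\in\mathbb Z}R(a-gh)\,\lambda_g(t)-\langle\varphi(a),\varphi(t)\rangle\quad\text{and}\quad\|\varphi(a)\|^2\le\frac h4. \tag{13}$$

Let $t\in J_g$. The sum in (13) is the linear interpolant of $t\mapsto R(a-t)$ between the endpoints of $J_g$. If $a\notin J_g$, then this interpolation is exact, and $\varphi(a)$ and $\varphi(t)$ have disjoint supports. If $a\in J_g$, put $\alpha=a-gh$ and $\tau=t-gh$. The sum equals $\alpha-\alpha\tau/h$, while

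$$\langle\varphi(a),\varphi(t)\rangle=\min(\alpha,\tau)-\alpha\tau/h,$$

the familiar covariance of a Brownian bridge. Their difference is $\alpha-\min(\alpha,\tau)=R(a-t)$. Finally, $\|\varphi(a)\|^2=\alpha-\alpha^2/h\le h/4$. This proves (13).

We apply (13) to neuron $j$ with its own step

$$h_j=\frac{2^{1-n}}{m\,|c_j|}.$$

Substituting into (12) gives $A_j=L_j+E_j$, where $L_j$ collects the interpolants and $E_j$ collects the inner products.

The matrix $L_j$ is a sum of matrices of rank at most one, one for each $g$ such that $\lambda_g(w_j\cdot v)\ne0$ for some $v\in U$. The numbers $w_j\cdot v$ lie in an interval of length at most $k\|w_j\|_1$, so there are at most $k\|w_j\|_1/h_j+3$ such $g$. Thus $L=\sum_jL_j$ satisfies

$$\operatorname{rank}L\le m\big(2^{n-1}k\Lambda+3\big)\le2^{n-1}k\,m\,(\Lambda+1). \tag{14}$$

The entries of $E_j$ have the form $(E_j)_{uv}=\langle p_u,r_v\rangle$, where

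$$p_u=c_j\sum_\varepsilon(-1)^{|\varepsilon|}\varphi\big(a_j(u,\varepsilon)\big)\quad\text{and}\quad r_v=\varphi(w_j\cdot v).$$

By (13), we have $\|p_u\|\le2^{n-1}|c_j|\sqrt{h_j}$ and $\|r_v\|\le\sqrt{h_j}/2$.

Let $P$ be the orthogonal projection of $\mathbb R^U$ onto the kernel of $L$. It satisfies $|y^{\mathsf T}Py'|\le\|y\|_2\|y'\|_2$ for all $y,y'\in\mathbb R^U$. We apply this to the vectors $(p_u(t))_{u\in U}$ and $(r_v(t))_{v\in U}$, integrate over $t\in\mathbb R$, and use the Cauchy–Schwarz inequality:

$$|\operatorname{tr}(E_jP)|=\Big|\sum_{u,v}P_{uv}\langle p_u,r_v\rangle\Big|\le\Big(\sum_u\|p_u\|^2\Big)^{1/2}\Big(\sum_v\|r_v\|^2\Big)^{1/2}\le M\,2^{n-2}|c_j|h_j=\frac M{2m}.$$

Since $LP=0$, multiplying (11) by $P$ gives $P=\sum_jE_jP$. Hence

$$\dim\ker L=\operatorname{tr}P\le M/2,$$

which means that $\operatorname{rank}L\ge M/2$. Together with (14), this yields

$$m(\Lambda+1)\ge\frac{k^{n-2}}{2^n}=2^{(b-2)(n-2)-2},$$

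proving (7). Inequality (8) follows from $\Lambda+1\le mnW^2+1\le snW^2$. □

Theorems 2 and 3 determine the following minima over depth-2 NNs computing $\mathrm{MAX}_n$ on $Q_b$, as both $n$ and $b$ tend to infinity.

- For integer first-layer weights of magnitude at most $2^b$, the least size is $2^{(1+o(1))nb}$.
- For real weights, the least value of $s\Lambda$ is $2^{(1+o(1))nb}$.
- For weight at most 1, the least size lies between $2^{(1/2-o(1))nb}$ and $2^{(1+o(1))nb}$.

In the second item, the term $+1$ of (7) is immaterial. Indeed, pairing the terms of (12) along $\varepsilon_1$ bounds each entry of $A_j$ by $2^{n-1}|c_j|\,\|w_j\|_1$, so (11) gives $\Lambda\ge2^{1-n}$.

Theorem 3 becomes void for huge weights, and the tradeoff in [14] shows that large weights can substitute for layers. The next theorem therefore makes no assumption on the weights. Its first part is a quantitative form of [14, Theorem 3], which it implies by letting $b$ grow. Its second part uses a random restriction of the inputs.

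**Theorem 4.** *Let $n,b\ge3$, and let a depth-2 NN of size $s$ with arbitrary real weights compute $\mathrm{MAX}_n$ on $Q_b$.*

*(i) We have $s\ge2^{b/2-2}$.*

*(ii) If $n\ge2b$, then $s\ge2^{b-\rho-2}$, where $\rho=\lceil b/\log_2(n/b)\rceil$.*

*Proof.* (i) Suppose that $s<2^{b/2-2}$, that is, $s^2<k/8$. Define

$$G(x,y)=F(k+x,k+y,k,0,\dots,0)-k.$$

By (3), $G(x,y)=\max(x,y,0)$ for all integers $x,y$ with $|x|,|y|\le k-1$. We absorb the hidden neurons with constant excitation into the affine part of $G$. The excitation of each remaining neuron vanishes on a line in the plane. We add the two coordinate axes to these lines, obtaining a list of at most $s+1$ lines.

For $r\in\{1,\dots,k-1\}$, *ring $r$* consists of the closed unit lattice squares whose centers have maximum norm $r-\frac12$. These squares form a cycle around the origin. The union of two consecutive squares is called a *domino*. The center of a domino also has maximum norm $r-\frac12$.

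Choose $r\in\{1,\dots,k-1\}$ and $\alpha\in(0,\pi/2)$ uniformly and independently. Color a line *red* if its direction lies in $[\alpha,\alpha+\pi/2)$ modulo $\pi$, and *blue* otherwise. The vertical axis is always red and the horizontal axis is always blue. Two lines are *in conflict* if they have different colors and meet a common domino of ring $r$.

Consider two lines that form an angle $\delta\in[0,\pi/2]$. Their colors differ with probability at most $2\delta/\pi\le\sin\delta$. In particular, parallel lines are never in conflict, so let $\delta>0$. If both lines meet a domino, then its center is within distance $\sqrt5/2$ of each. The points with this property form a rhombus of diameter

$$\frac{\sqrt5}{\sin(\delta/2)}\le\frac{2\sqrt5}{\sin\delta}.$$

Hence the two lines meet a common domino for at most $(2\sqrt5+1)/\sin\delta$ values of $r$. They are therefore in conflict with probability less than $6/(k-1)$. There are at most $s(s+1)/2\le s^2<k/8$ pairs of lines, and $k\ge4$. Thus we can fix $r$ and $\alpha$ for which no conflict occurs.

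Call a square of ring $r$ *clean* if no line meets it. A *run* is a maximal sequence of consecutive squares that are not clean. As there is no conflict, all lines meeting a run have the same color, which we assign to the run. The ring crosses the negative vertical half-axis within a red run, and the negative horizontal half-axis within a blue run. These two runs are distinct, so clean squares exist.

Let $G_{\rm red}$ be the sum of the terms of $G$ whose lines are red, and let $\partial$ denote the derivative along the vector $(1,1)$. On a clean square, both $G$ and $G_{\rm red}$ are affine. Moreover, $\partial G$ is the difference between the values of $\max(x,y,0)$ at the upper right and lower left corners. Thus $\partial G=0$ on clean squares in the quadrant $x,y\le0$, and $\partial G=1$ on all other clean squares.

Now go once around the ring, from each clean square to the next. The value $\partial G_{\rm red}$ does not change between adjacent clean squares or across a blue run, since no red line is met. Across a red run, it changes by the same amount as $\partial G$, since no blue line is met. This amount is $\pm1$ for the run that crosses the negative vertical half-axis, and 0 for every other red run. The total change of $\partial G_{\rm red}$ around the cycle is therefore nonzero, which is a contradiction.

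(ii) Note that $1\le\rho\le b$ and $\binom n\rho\ge(n/b)^\rho\ge q$. Choose a uniformly random set $B$ of $\rho+1$ coordinates. Fix each coordinate outside $B$ independently and uniformly in $\{0,\dots,q-2\}$. For a function $f$, let $\Delta f$ be the sum of $(-1)^{|\varepsilon|+1}f(x)$ over all $\varepsilon\in\{0,1\}^B$, where $x_i=q-2+\varepsilon_i$ for $i\in B$. As in (10), $\Delta\,\mathrm{MAX}_n=1$ and $\Delta\ell=0$. Thus, for every outcome, some hidden neuron $f(x)=R(w\cdot x+\theta)$ has $\Delta f\neq0$.

Fix a hidden neuron and order the coordinates by nonincreasing magnitude of its weights. The set $B$ contains the first $\rho$ coordinates with probability

$$\frac{\rho+1}{\binom n\rho}\le\frac{2^\rho}q.$$

Otherwise, there are $i\notin B$ and distinct $i_1,i_2\in B$ such that $|w_{i_1}|,|w_{i_2}|\le|w_i|$. If $w_i=0$, then $\Delta f=0$.

If $w_i\neq0$, write $\Delta f$ as a signed sum of $2^{\rho-1}$ mixed differences in the coordinates $i_1,i_2$. Each of them vanishes unless its four excitations include both a positive and a negative value. These excitations span an interval of length at most $2|w_i|$, and they all shift by $w_i$ when $x_i$ grows by 1. Given the other coordinates, this therefore happens for at most two of the $q-1$ values of $x_i$.

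Altogether, $\Delta f\ne0$ with probability at most

$$\frac{2^\rho}q+\frac{2^\rho}{q-1}\le\frac{2^{\rho+2}}q.$$

Summing over the hidden neurons gives $m\ge2^{b-\rho-2}$. □

Table 1 evaluates the bounds for common pooling windows. The IEEE 754 half, single, and double types contain $Q_{11}$, $Q_{24}$, and $Q_{53}$, respectively. Hence Theorems 3 and 4 hold for these types with $b=11$, $24$, and $53$.

| window | restriction in depth 2 | $b=8$ | $b=16$ | $b=32$ | size in depth 3 |
|---|---|---|---|---|---|
| $2\times2$ | integer first layer, $H=2^b$ | 16 | 4096 | 2.6E8 | 17 |
| $2\times2$ | none | 4 | 64 | 16384 | 17 |
| $3\times3$ | integer first layer, $H=2^b$ | 2.4E11 | 6.8E25 | 5.4E54 | 82 |
| $3\times3$ | weight at most $2^{b/2}$ | 2.1E4 | 3.6E11 | 1.0E26 | 82 |

**Table 1.** Lower bounds (rounded down) on the size of depth-2 NNs computing max pooling on $Q_b$, by Theorems 3 and 4. The last column gives the size achieved by Theorem 1 under the same restriction.

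## 5 Conclusion

We studied the exact replacement of max pooling by ReLU layers on the finite domains used in computers. Three layers and $n^2+1$ neurons suffice (Theorem 1). For two layers, the optimal cost is $2^{(1+o(1))nb}$ as $n$ and $b$ grow. This holds both for the size with integer first-layer weights of magnitude at most $2^b$, and for the product of size and path norm with real weights (Theorems 2 and 3). Even unrestricted weights require size exponential in $b$ (Theorem 4). Thus the obstacle found in [14] for real inputs persists at limited precision as an exponential cost.

We have not proved a lower bound exponential in $n$ for unrestricted weights, and this is the main problem left open. It resembles the problem of proving lower bounds for linear combinations of ReLU gates on Boolean inputs [16]. Our lower bounds also do not cover approximate outputs or NNs of depth 3 and more.

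## References

1. Arora, R., Basu, A., Mianjy, P., Mukherjee, A.: Understanding deep neural networks with rectified linear units. In: Proc. ICLR 2018 (2018)
2. Barron, A.R.: Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans. Inf. Theory **39**(3), 930–945 (1993)
3. Brunck, F., Hertrich, C., Rueß, K., Stade, J., Yehudayoff, A.: Two ReLU layers is all you need. arXiv:2610.28587 (2026)
4. Eldan, R., Shamir, O.: The power of depth for feedforward neural networks. In: Proc. COLT 2016, pp. 907–940 (2016)
5. Haase, C., Hertrich, C., Loho, G.: Lower bounds on the depth of integral ReLU neural networks via lattice polytopes. In: Proc. ICLR 2023 (2023)
6. Krause, M., Waack, S.: Variation ranks of communication matrices and lower bounds for depth-two circuits having nearly symmetric gates with unbounded fan-in. Math. Syst. Theory **28**(6), 553–564 (1995)
7. Linial, N., Mendelson, S., Schechtman, G., Shraibman, A.: Complexity measures of sign matrices. Combinatorica **27**(4), 439–463 (2007)
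8. Martens, J., Chattopadhyay, A., Pitassi, T., Zemel, R.: On the representational efficiency of restricted Boltzmann machines. In: Proc. NIPS 2013 (2013)
9. Mukherjee, A., Basu, A.: Lower bounds over Boolean inputs for deep neural networks with ReLU gates. arXiv:1711.03073 (2017)
10. Matoba, K., Dimitriadis, N., Fleuret, F.: Benefits of max pooling in neural networks: Theoretical and experimental evidence. Trans. Mach. Learn. Res. (2023)
11. Neyshabur, B., Tomioka, R., Srebro, N.: Norm-based capacity control in neural networks. In: Proc. COLT 2015, pp. 1376–1401 (2015)
12. Safran, I.: A depth hierarchy for computing the maximum in ReLU networks via extremal graph theory. arXiv:2601.01417 (2026)
13. Safran, I., Reichman, D., Valiant, P.: How many neurons does it take to approximate the maximum? In: Proc. SODA 2024, pp. 3156–3183 (2024)
14. Šíma, J., Cabessa, J.: The power of max pooling layer (2025)
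15. Šíma, J., Vidnerová, P.: Weight-rounding error in deep neural networks. In: Proc. ECML PKDD 2025 (2025)
16. Williams, R.R.: Limits on representing Boolean functions by linear combinations of simple functions: Thresholds, ReLUs, and low-degree polynomials. In: Proc. CCC 2018 (2018)
17. Zimmermann, J.P.: Two hidden layers suffice: The caterpillar net. arXiv:2610.26795 (2026)
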